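# Limits of the inverted bootstrap test for transelliptical canonical correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Langworthy, Stephens, Gilmore and Fine test for zero canonical correlations by inverting normal bootstrap intervals for squared estimates based on Kendall's tau, and argue that the test is conservative in large samples. We determine how much of this guarantee can hold. Our results assume a nondegenerate limit, and let the sample size $n$ tend to infinity before the dimension grows. Over fixed distributions, the worst case error at nominal level $\alpha$ has order $1/\log(1/\alpha)$. Our bounds differ by a factor of two as $\alpha\to0$, and the lower bound holds for nearly collinear normal data. The basic bootstrap interval has error at most $2\alpha$ in the same setting. When the non-zero canonical correlations have order $n^{-1/2}$, no fixed critical value repairs the test. A single such correlation can make it declare every canonical correlation non-zero, with probability arbitrarily close to one. For elliptical copulas with $r$ such correlations and one internally uncorrelated set of variables, intervals for the $\gamma$th powers of the estimates can be calibrated uniformly in the dimension if and only if $\gamma\ge2(r+1)$.

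**Keywords:** Bootstrap; Canonical correlation analysis; Ehrhard's inequality; Kendall's tau; Type I error

**2020 MSC:** Primary 62H20, Secondary 62F40

## 1. Introduction

Canonical correlation analysis (CCA) [11] summarizes the dependence between two random vectors by a few pairs of linear combinations. The number of pairs is usually chosen by testing the canonical correlations one after another. Langworthy et al. [13] extended CCA to transelliptical distributions, those with an elliptical copula, by using the sine transform of Kendall's tau in place of Pearson's correlation. Classical tests and permutation tests can fail in this family. They therefore form a bias corrected normal bootstrap interval for each squared canonical correlation, and reject in sequence until an interval reaches zero. They argue that this is conservative in large samples, even without the transelliptical assumption, because estimates of zero correlations converge at rate $n$.

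The rate $n$ belongs to the squared estimate, whose bootstrap bias and standard error have the same order. The sample size therefore cancels, and validity becomes a question about Gaussian random matrices. We show that the test is not conservative in general, and find the order of the best guarantee that it does satisfy. With critical value $z$, its worst asymptotic error over fixed nondegenerate distributions of all dimensions lies between $2e^{-2}/(1+z^2)$ and $1/(1+z^2)$.

We then allow $r$ non-zero canonical correlations of order $n^{-1/2}$. The worst case error is now one for every $r\ge1$ and every $z$. It is reported in [13] that squaring the estimates improves coverage, so it is natural to try higher powers. Every power below $2(r+1)$ still has worst case error one. From $2(r+1)$ onward there is a bound that is free of the dimension, provided $r\le1$ or one set of variables has identity scatter matrix.

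The ordinary bootstrap is known to be inconsistent for degenerate or nondifferentiable functionals [1, 5, 6], and for eigenvalues in high dimensions [9]. Inconsistency alone does not decide whether a test is conservative or bound its error. The closest work is that of Portier and Delyon [18] and Chen and Fang [4], who construct modified bootstraps for testing the rank of a matrix. Chen and Fang also show that standard rank tests can over-reject when the rank is below its hypothesized value, although their sequential versions remain valid at a fixed distribution. Our results concern the sequential procedure itself. To our knowledge, neither its worst case error nor the critical power $2(r+1)$ has been obtained before.

Section 2 defines the tests and gives their limits. Section 3 treats fixed distributions and Section 4 treats weak canonical correlations. Section 5 discusses what remains open. Proofs are in the Appendix.

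## 2. Bootstrap testing methodology

Let $X$ and $Y$ have dimensions $p$ and $q$, and let $Z=(X^\top,Y^\top)^\top$ have continuous marginals. Let $P$ have entries $\rho_{ij}=\sin(\pi\tau_{ij}/2)$, where $\tau_{ij}$ is Kendall's tau for $Z_i$ and $Z_j$. For a transelliptical distribution $P$ is the latent scatter matrix. We assume that $P$ is positive-definite. Write $\sigma_k$ for the $k$th largest singular value and $\|\cdot\|=\sigma_1(\cdot)$. The canonical correlations are
$$\lambda_k=\lambda_k(P)=\sigma_k(P_{XX}^{-1/2}P_{XY}P_{YY}^{-1/2}).$$
The number of non-zero $\lambda_k$ is $r$, and throughout $r<\min(p,q)$.

Given $n$ iid observations, replace each $\tau_{ij}$, $i\ne j$, by its usual U-statistic to obtain $\hat P$ and $\hat\lambda_k$. If $\hat P$ is not positive-definite, $\hat\lambda_k$ may be given any value in $[0,1]$. A star refers to the exact nonparametric bootstrap distribution.

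**Definition 2.1** (Inverted bootstrap tests) Let $\gamma>0$, $z>0$ and $0<\alpha<1$. The *normal test* rejects $\lambda_k=0$ if
$$2\hat\lambda_k^\gamma-E^*(\hat\lambda_k^{*\gamma})>z\,\mathrm{sd}^*(\hat\lambda_k^{*\gamma}).\tag{1}$$
The *basic test* rejects if
$$\mathrm{Pr}^*(\hat\lambda_k^{*\gamma}\ge2\hat\lambda_k^\gamma)<\alpha.\tag{2}$$
Either test is applied for $k=1,2,\ldots$ until it first fails to reject, and $\hat r$ is the number of rejections. We write $\mathrm{err}^-$ and $\mathrm{err}^+$ for the lower and upper limits of $\Pr(\hat r>r)$ as $n\to\infty$.

These tests invert the bias corrected normal interval and the basic interval for $\lambda_k^\gamma$. The procedure of [13, Sections 3.2 and 3.3] is the normal test with $\gamma=2$ and $z=z_\alpha=\Phi^{-1}(1-\alpha)$. Here $\Phi$ is the standard normal distribution function, and $\phi$ will denote its density.

By U-statistic theory and the delta method, $\sqrt n(\hat P_{XY}-P_{XY})$ has a centered Gaussian limit $H$. Its covariance is that of the $XY$ block of the array
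$$\pi(1-\rho_{ij}^2)^{1/2}h_{ij}(Z),\qquad h_{ij}(x)=E\{\mathrm{sign}(x_i-Z_i)\,\mathrm{sign}(x_j-Z_j)\}.\tag{3}$$

**Definition 2.2** (Fixed and weak models) In a *fixed model* the law of $Z$ does not depend on $n$, and it need not be transelliptical. Choose $A$ and $B$ with
$$A^\top P_{XX}A=I_{p-r},\quad B^\top P_{YY}B=I_{q-r},\quad A^\top P_{XY}=0,\quad P_{XY}B=0.$$
Put $G=A^\top HB$. We require that $G$ is not identically zero.

In a *weak model* $Z$ has an elliptical copula whose generator, $P_{XX}$ and $P_{YY}$ are fixed, and
$$P_{XY}=n^{-1/2}P_{XX}^{1/2}MP_{YY}^{1/2}$$
for a fixed matrix $M$ of rank $r$. Put $G=P_{XX}^{-1/2}HP_{YY}^{-1/2}$, with $H$ computed at $P_{XY}=0$. We require that $G$ has nonsingular covariance.

Let $G'$ be an independent copy of $G$. In a fixed model set $\ell_k=\|G\|$ and $\ell_k^*=\|G+G'\|$ for the single index $k=r+1$. In a weak model set
$$\ell_k=\sigma_k(M+G),\qquad\ell_k^*=\sigma_k(M+G+G'),\qquad k=1,\ldots,r+1.$$

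**Proposition 2.1** (Limiting error) *In a fixed or weak model, let $\mathcal R$ be the event that (1), or respectively (2), holds at all of these indices, with $\ell_k,\ell_k^*$ in place of the estimates and with starred operations taken conditionally on $G$. Define $\bar{\mathcal R}$ in the same way, but allow equality in (1) and replace (2) by $\Pr(\ell_k^{*\gamma}>2\ell_k^\gamma\mid G)\le\alpha$. Then*
$$\Pr(\mathcal R)\le\mathrm{err}^-\le\mathrm{err}^+\le\Pr(\bar{\mathcal R}).$$

This reduction uses standard expansions of singular values [4, 7]. We also need the law of $G$ in a few cases. Let $s(\rho)=(6/\pi)\arcsin(\rho/2)$ be Spearman's correlation for a normal pair, and apply $s$ to matrices entrywise.

**Proposition 2.2** (Form of the limiting noise) *Suppose $Z$ has an elliptical copula and $P_{XY}=0$. If the copula is Gaussian, then*
$$\mathrm{Cov}(H_{ij},H_{kl})=(\pi^2/9)\,s(P_{XX})_{ik}\,s(P_{YY})_{jl},\tag{4}$$
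*and this covariance is nonsingular. For any generator, $P_{YY}=I$ implies that the columns of $H$ are iid. If also $P_{XX}=I$, its entries are iid $N(0,\kappa^2)$ for some $\kappa\ge0$.*

## 3. Results for fixed distributions

**Theorem 3.1** (Worst case error for fixed distributions) *Let $S(z)$ be the supremum of $\mathrm{err}^+$ for the normal test with $\gamma=2$, over fixed models of all dimensions. Then*
$$\frac{2e^{-2}}{1+z^2}\le S(z)\le\frac1{1+z^2}\quad(z>0),\qquad\limsup_{z\to\infty}z^2S(z)\le4e^{-2}.$$
*The lower bound also holds for the supremum of $\mathrm{err}^-$ over multivariate normal distributions, and for its supremum over fixed models with $r=0$. The basic test with $\gamma=2$ has $\mathrm{err}^+\le2\alpha$ in every fixed model.*

Since $z_\alpha^2\sim2\log(1/\alpha)$, the procedure of [13] satisfies
$$\frac{e^{-2}+o(1)}{\log(1/\alpha)}\le S(z_\alpha)\le\frac{2e^{-2}+o(1)}{\log(1/\alpha)}\qquad(\alpha\to0).$$
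At nominal levels 0.05, 0.01 and 0.001, its worst case error is at least 0.073, 0.042 and 0.025. A critical value of order $\alpha^{-1/2}$ is necessary and sufficient for level $\alpha$ in all fixed models.

The factor two in the upper bounds is the one familiar from posterior predictive p-values [15]. We combine it with Ehrhard's inequality [8], which Paouris and Valettas [16] used to bound lower tails of convex functions in terms of their variance. The constant $e^2/2$ also occurs in the tail comparisons of Pinelis [17] and Bentkus [2].

The examples for the lower bound are nearly collinear and have very large dimension. They exploit the lack of affine equivariance of $\hat P$, which is pointed out in [13]. A smaller failure occurs in the null design of that paper's simulations once the dimension is large.

**Theorem 3.2** (Identity scatter matrix) *For each $p$, take a fixed model with an elliptical copula, $q=p$ and $P=I_{2p}$. Let $F_1$ be the Tracy–Widom distribution function of order one, with mean $m_1$ and standard deviation $s_1$. For the normal test with $\gamma=2$, both $\mathrm{err}^-$ and $\mathrm{err}^+$ tend to $1-F_1(m_1+zs_1)$ as $p\to\infty$.*

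The published values are $m_1\approx-1.21$ and $s_1\approx1.27$, with 95th percentile about 0.98 [12]. Thus $m_1+z_{0.05}s_1\approx0.88$, and the limit exceeds 0.05 even for independent normal variables.

## 4. Results for weak canonical correlations

### 4.1. Uncorrelated variables within each set

The type I error simulations in [13] have $r=0$. We keep their choice of identity scatter matrices within each set and add weak non-zero correlations.

**Theorem 4.1** (Transition in the signal strength) *Fix $c>0$. For each $r$, take a weak model with $P_{XX}=I_{r+1}$, $P_{YY}=I_{2r}$ and*
$$n\lambda_1^2=\cdots=n\lambda_r^2=c\,\kappa^2r^{3/2},$$
*where $\kappa$ is given by Proposition 2.2. For the normal test with $\gamma=2$, both $\mathrm{err}^-$ and $\mathrm{err}^+$ tend to*
$$\Phi(\sqrt2/c-\sqrt3\,z)$$
*as $r\to\infty$.*

The limit approaches one as $c\to0$. Yet for each $c$ the non-zero singular values of $M$ exceed $\|G\|$ by a factor of order $r^{1/4}$. Thresholding the estimates would therefore recover $r$ with probability tending to one.

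### 4.2. The critical power

**Theorem 4.2** (Critical power) *Fix $r\ge0$ and $\gamma>0$. Put $a=1/(1+z^2)$ for the normal test and $a=\alpha$ for the basic test.*

*(i) Suppose $\gamma<2(r+1)$. There are weak models of rank $r$ with a Gaussian copula, a fixed $P_{XX}$ of order $r+3$ and $P_{YY}=I_q$, such that $\mathrm{err}^-\to1$ as $q\to\infty$. This holds for both tests and every $z$ and $\alpha$.*

*(ii) Suppose $\gamma\ge2(r+1)$. In every weak model of rank $r$ with $P_{YY}=I_q$, both tests satisfy*
$$\mathrm{err}^+\le2\{16^r(r+1)a\}^{1/7}.$$
*For $r\le1$ the condition on $P_{YY}$ can be dropped.*

The bound in (ii) is numerically crude, but it tends to zero with $a$ uniformly in $p$, $q$, $P_{XX}$, $M$ and the generator. Squaring is thus exactly what is needed for $r=0$, and is insufficient for $r=1$. No single power works for all ranks.

The examples work because resampling doubles the noise variance and leaves the signal unchanged. A noise direction can rank last among $r+1$ directions in the sample and first in the resample. Each estimate is then compared with bootstrap values from a different direction. For $\gamma=2$, arbitrarily little correlation within $X$ is enough to cause this.

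**Theorem 4.3** (One weak correlation can produce full rank) *Let $p\ge2$. There are matrices $P_{XX}$ arbitrarily close to $I_p$, and weak models of rank one with a Gaussian copula and $P_{YY}=I_q$, such that*
$$\lim_{q\to\infty}\liminf_{n\to\infty}\Pr(\hat r=p)=1$$
*for both tests with $\gamma=2$ and every $z$ and $\alpha$. When $p=2$, any positive-definite correlation matrix $P_{XX}\ne I_2$ can be used.*

## 5. Discussion

For fixed models, the test of [13] can be repaired by using the basic interval for $\lambda_k^2$ at one-sided level $\alpha/2$. For weak models, no choice of power and critical value makes either interval valid for all ranks and dimensions.

Other uses of the bootstrap remain available. Weyl's inequality gives
$$\hat\lambda_{r+1}\le\|\hat P_{XX}^{-1/2}(\hat P_{XY}-P_{XY})\hat P_{YY}^{-1/2}\|,$$
and the right side can be bootstrapped consistently using $\hat P_{XY}^*-\hat P_{XY}$. Less conservative rank tests are developed in [4, 18].

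All of our limits take $n\to\infty$ first, and they do not conflict with the simulations at $p=q=8$ in [13]. We have not closed the asymptotic factor of two in Theorem 3.1. We also do not know whether the power $2(r+1)$ suffices when $r\ge2$ and both sets are internally correlated.

## Appendix - Proof of theorems

Throughout, $\tilde G=(G+G')/\sqrt2$, $G_1=G$ and $G_2=G+G'$. Thus $\tilde G$ is a copy of $G$ whose correlation with $G$ is $2^{-1/2}$, and $G_t$ has the law of $\sqrt t\,G$. We repeatedly use the fact that conditional means and conditional standard deviations are 1-Lipschitz maps on $L^2$.

**Proof of Proposition 2.1** For any law $Q$, let $\tau(Q)$ be the mean of the Kendall kernel, and let $\Omega(Q)$ be four times the covariance of the array $h_{ij}(Z)$. The Hoeffding decomposition writes $\hat\tau-\tau(Q)$ as an average of bounded iid terms plus a remainder that is $O(1/n)$ in $L^2$, uniformly in $Q$. By Lindeberg's theorem,
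$$\sqrt n\{\hat\tau-\tau(Q_n)\}\to_dN(0,\Omega)\quad\text{whenever }\Omega(Q_n)\to\Omega.$$
Hoeffding's inequality for U-statistics [10] bounds each moment of the left side uniformly in $n$ and $Q_n$.

The entries of $\Omega(Q)$ are expectations of bounded functions of the signs of differences of four independent observations. Hence $\Omega$ is weakly continuous at laws with continuous marginals, and $\Omega(\hat Q_n)-\Omega(Q_n)\to_p0$ for the empirical law $\hat Q_n$. Also $\tau(\hat Q_n)=(1-1/n)\hat\tau$. It follows that $\sqrt n(\hat P-P)$ has a centered Gaussian limit. The conditional law of $\sqrt n(\hat P^*-\hat P)$ converges in probability to the same limit, with bounded moments of every order.

Let $P^0=\lim_nP$. In a weak model, uniformly over bounded $D$,
$$\sqrt n\,\lambda_k(P^0+D/\sqrt n)\to\sigma_k(P_{XX}^{-1/2}D_{XY}P_{YY}^{-1/2}).$$
In a fixed model the corresponding limit for $k=r+1$ is $\|A^\top D_{XY}B\|$. To see this, write the perturbed standardized matrix as $K+E$, where $K$ uses the perturbed diagonal blocks and the original $P_{XY}$. Then $K$ has rank $r$ and $\|E\|=O(n^{-1/2})$. In singular bases for $K$, block elimination multiplies $K+E$ by matrices $I+O(n^{-1/2})$ and changes its null block by $O(1/n)$. The null spaces of $K$ converge to those with orthonormal bases $P_{XX}^{1/2}A$ and $P_{YY}^{1/2}B$, which gives the limit.

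In both cases $\sqrt n\lambda_k(P^0+D/\sqrt n)\le C\|D\|$ for all $D$. This follows from Weyl's inequality near $P^0$, and from $\lambda_k\le1$ elsewhere. So $\sqrt n\hat\lambda_k$, the conditional law of $\sqrt n\hat\lambda_k^*$ and its moments converge jointly in distribution to their counterparts for $\ell_k$ and $\ell_k^*$.

The conditions defining $\mathcal R$ are open in these quantities, and their closure is contained in those defining $\bar{\mathcal R}$. The portmanteau theorem now applies. In a fixed model the first $r$ tests reject with probability tending to one, since $\hat\lambda_k$ and $\hat\lambda_k^*$ are bounded and converge to $\lambda_k>0$. ∎

**Proof of Proposition 2.2** By rank invariance we may take $Z$ to be elliptical. For independent normal blocks, $h_{ij}(x,y)=\{2\Phi(x_i)-1\}\{2\Phi(y_j)-1\}$, which gives (4). The Taylor coefficients of $s$ are nonnegative, so the Schur product theorem gives $s(C)\succeq(3/\pi)C$ for every correlation matrix $C$. This proves nonsingularity.

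If $P_{YY}=I$, the law of $Z$ is invariant under permutations and sign changes of the coordinates of $Y$. These act in the same way on the columns of (3). The Gaussian columns of $H$ are therefore exchangeable and uncorrelated, hence iid. If $P_{XX}=I$, the same argument applies to rows. ∎

**Lemma A.1** (Cantelli's inequality for convex functions) *Let $c(z)$ be the supremum of $\Pr\{F\ge EF+z\,\mathrm{sd}(F)\}$ over convex functions $F$ of Gaussian vectors with $0<\mathrm{sd}(F)<\infty$. Then $c(z)\le1/\{2(1+z^2)\}$ for $z>0$, and $\limsup_{z\to\infty}z^2c(z)\le2e^{-2}$.*

**Proof** Standardize $F$. Ehrhard's inequality [8] states that $\Phi^{-1}$ of Gaussian measure is concave under Minkowski combinations of convex sets. Applied to sublevel sets, it shows that $F$ has the law of $g(N)$, with $N$ standard normal and $g$ convex and nondecreasing.

Jensen's inequality gives $g(0)\le0$. Hence $g(u)=z$ for a unique $u>0$, and $\Pr(F\ge z)=1-\Phi(u)$. A supporting line at $u$ gives
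$$g(x)+1/z\ge(z+1/z)\{1+b(x-u)\}$$
for some $b>0$. Since $E\{g(N)+1/z\}^2=1+z^{-2}$, we obtain
$$E\{1+b(N-u)\}_+^2\le\frac1{1+z^2}.\tag{5}$$
For $x\ge0$ we have $\phi(u-x)\ge\phi(u+x)$ and $(1+bx)^2+(1-bx)_+^2\ge2$. The left side of (5) is thus at least $2\{1-\Phi(u)\}$. This proves the first claim, and shows that $u\to\infty$ uniformly in $F$ as $z\to\infty$.

Because $\phi(u)/u\ge1-\Phi(u)$, the left side of (5) is also at least
$$\{1-\Phi(u)\}\int_{\mathbb R}(1+by/u)_+^2\,e^{-y-y^2/(2u^2)}\,dy.$$
Take any sequence with $u\to\infty$ and $b/u\to b_0\in[0,\infty]$. By Fatou's lemma the integral diverges if $b_0\in\{0,\infty\}$. Otherwise its lower limit is at least $2b_0^2e^{1/b_0}\ge e^2/2$. This proves the second claim. ∎

**Proof of Theorem 3.1** *Upper bounds.* Put $f=\|\cdot\|^2$, so that $f(G+G')=2f(\tilde G)$. Given $G$, the variable $f(\tilde G)$ is convex in $G'$. It has no atoms, because spheres of a norm are Lebesgue null in the non-zero subspace supporting $G$. Hence $\bar{\mathcal R}$ implies $G\in R$ almost surely, where
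$$R=\big\{x:\Pr\{f(\tilde G)\ge f(x)\mid G=x\}\le a\big\}.$$
Here $a=c(z)$ for the normal test and $a=\alpha$ for the basic test.

The matrices $G$ and $\tilde G$ have positive correlation, so they can be represented as conditionally iid given a common Gaussian component. Jensen's inequality and exchangeability give
$$\Pr(G\in R)^2\le\Pr(G\in R,\tilde G\in R)\le2\Pr\{G\in R,\ f(\tilde G)\ge f(G)\}\le2a\Pr(G\in R).$$
Thus $\mathrm{err}^+\le2a$, and Lemma A.1 completes the upper bounds.

*Lower bound for diagonal noise.* Let $N,N'$ be independent standard normal sequences and $\tilde N=(N+N')/\sqrt2$. For square integrable $F$ put
$$\omega(F)=\Pr\big[F(N)>E\{F(\tilde N)\mid N\}+z\,\mathrm{sd}\{F(\tilde N)\mid N\}\big].$$
This is invariant under increasing affine transformations of $F$, and is lower semicontinuous in $L^2$. If $G$ is written as a linear function of $N$, then $\Pr(\mathcal R)=\omega(\|G\|^2)$. With $\beta=2e^{-2}/(1+z^2)$, we first show that
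$$\sup_{L\ge1}\ \sup_{w_1,\ldots,w_L>0}\omega\Big(\max_{l\le L}w_l^2N_l^2\Big)\ge\beta.\tag{6}$$

Let $\Lambda$ be standard Gumbel. Choose $x_0$ with $\Pr(\Lambda>x_0)=\beta$, let $\nu$ be the hazard rate at $x_0$, and put $t=x_0-2/\nu$. The Gumbel survival function is log-concave, so $\Pr(\Lambda>x)\le\beta e^{-\nu(x-x_0)}$ for all $x$. Integration gives
$$(1+z^2)E(\Lambda-t)_+^2\le(1+z^2)\,2\beta e^2/\nu^2=4/\nu^2.\tag{7}$$

Define $b_m$ by $\Pr(N_1^2>b_m)=1/m$, and put
$$\Lambda_m=\tfrac12\Big(\max_{l\le m}N_l^2-b_m\Big),\qquad F_m=(\Lambda_m-t)_+.$$
The form of the $\chi_1^2$ density gives $\Lambda_m\to_d\Lambda$ and $\Pr(\Lambda_m>x)\le e^{-x}$ for $x\ge0$. In particular, every moment of $F_m$ is bounded in $m$.

The variance of $E\{F_m(\tilde N)^2\mid N\}$ is the covariance of the values of $F_m^2$ at two normal sequences with coordinatewise correlation $1/2$. It tends to zero, because the extremes of a nonsingular normal pair are asymptotically independent [19]. Therefore $E\{F_m(\tilde N)^2\mid N\}\to_pE(\Lambda-t)_+^2$. By Cauchy–Schwarz, a mean plus $z$ standard deviations is at most $(1+z^2)^{1/2}$ times the root mean square. Together with (7), this gives
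$$\liminf_m\omega(F_m)\ge\Pr(\Lambda-t>2/\nu)=\beta.$$

Fix a large $m$. Take $w_l=1$ for $l\le m$ and $w_l^2=(b_m+2t)/b_{m'}$ for $m<l\le m+m'$. As $m'\to\infty$, the maximum over the second group tends to $b_m+2t$ in $L^2$. The overall maximum then tends to $b_m+2t+2F_m$ in $L^2$, and (6) follows.

*Realization by normal data.* Fix $L$ and the weights. By lower semicontinuity, it suffices to find models in which the covariance of a multiple of $G$ converges to that of $\mathrm{diag}(w_lN_l)$.

For independent standard normal $U,V,W$, put
$$\xi=(U,V,-U,-V),\qquad\Xi_i=\frac{W+\epsilon\xi_i}{(1+\epsilon^2)^{1/2}},\qquad\zeta=\frac{\epsilon^2}{1+\epsilon^2}.$$
The correlation matrix $C$ of $\Xi$ has entries $1-\zeta$ for cyclically adjacent indices and $1-2\zeta$ for opposite indices. Its kernel is spanned by $u=(1,-1,1,-1)^\top/2$.

Take independent copies $\Xi^{(1)},\ldots,\Xi^{(L)}$ and put $\delta_l=\delta/w_l$ for small $\delta>0$. Let $X$ and $Y$ have blocks
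$$X^{(l)}=\sqrt{1-\delta_l}\,\Xi^{(l)}+\sqrt{\delta_l}\,E^{(l)},\qquad Y^{(l)}=\sqrt{1-\delta_l}\,\Xi^{(l)}+\sqrt{\delta_l}\,\tilde E^{(l)},$$
with independent standard normal error vectors. This normal distribution is nonsingular, with $p=q=4L$ and $r=3L$. We may take $A=B$ block diagonal with blocks $u/\sqrt{\delta_l}$. Writing $H^{(l,k)}$ for the blocks of $H$, we have
$$\delta G_{lk}=\sqrt{w_lw_k}\;u^\top H^{(l,k)}u.\tag{8}$$

By continuity of $\Omega$, the covariance of $H$ converges as $\delta\to0$ to the one given by (3) at $\delta=0$. We compute with this limit. For $l\ne k$, the calculation behind (4) shows that $u^\top H^{(l,k)}u$ has variance
$$v_0=(\pi^2/9)\{s(1)-2s(1-\zeta)+s(1-2\zeta)\}^2=O(\epsilon^8).$$
The variables $u^\top H^{(l,l)}u$ are independent, with variance
$$v_1=\pi^2\,\mathrm{Var}\Big\{\sum_{i\ne j}u_iu_j(1-C_{ij}^2)^{1/2}h_{ij}(\Xi)\Big\}.\tag{9}$$

Let $E'$ integrate over an independent copy, marked by primes. Then
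$$h_{ij}(\Xi)=1-2E'\big|\Phi\{W+\epsilon(\xi_i-\xi_i')\}-\Phi\{W+\epsilon(\xi_j-\xi_j')\}\big|.$$
Put $d_{ij}=\mathrm{sd}(\xi_i-\xi_j)$ and $\psi(x)=E|N_1-x|$. As $\epsilon\to0$ we have $(1-C_{ij}^2)^{1/2}/\epsilon\to d_{ij}$, and dominated convergence gives
$$\{h_{ij}(\Xi)-1\}/\epsilon\to-2\phi(W)\,d_{ij}\,\psi\{(\xi_i-\xi_j)/d_{ij}\}\quad\text{in }L^2.$$
After subtracting a constant and dividing by $\epsilon^2$, the sum in (9) therefore converges in $L^2$ to
$$-4\phi(W)\Big\{\psi(U)+\psi(V)-\psi\Big(\frac{U+V}{\sqrt2}\Big)-\psi\Big(\frac{U-V}{\sqrt2}\Big)\Big\}.$$
This continuous function is not constant, as is seen by taking $V=0$ and $U\to\infty$. So $v_1/\epsilon^4$ has a positive limit and $v_0/v_1\to0$. Letting $\delta\to0$ and then $\epsilon\to0$, the matrix $\delta G/\sqrt{v_1}$ has the required limit.

*Realization with $r=0$.* Multiply each $Y^{(l)}$ by an independent symmetric sign $\eta_l$. This leaves $P_{XX}$ and $P_{YY}$ unchanged and makes $P_{XY}=0$. As $\delta\to0$, both $\sqrt\delta P_{XX}^{-1/2}$ and $\sqrt\delta P_{YY}^{-1/2}$ converge to the block diagonal matrix with blocks $\sqrt{w_l}\,uu^\top$. The limit of $\delta G$ thus has the same norm as the matrix on the right of (8). Its diagonal entries are still independent, and $v_0$ is unchanged.

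With $J(x)=\sum_iu_i\,\mathrm{sign}(x_i)$, the quantity $v_1$ is now the variance of
$$\frac{\pi\eta_l}2E'\big[J(\Xi-\Xi')\{J(\Xi-\Xi')+J(\Xi+\Xi')\}\big].$$
This variable has mean zero. The vectors $\Xi-\Xi'$ and $\Xi+\Xi'$ are independent and $J$ is odd, so Jensen's inequality gives
$$\sqrt{v_1}\ge\frac\pi2E\{J(\Xi)^2\}=2\arccos(1-\zeta)-\arccos(1-2\zeta)\sim2(\sqrt2-1)\epsilon.$$
Again $v_0/v_1\to0$, which completes the proof. ∎

**Proof of Theorem 3.2** By Proposition 2.2 and scale invariance, take $G$ to have standard normal entries. Put
$$L_p(G)=(\|G\|^2-4p)/(2^{4/3}p^{1/3}).$$
Then $L_p\to_dF_1$ [12]. The small deviation bounds of [14] give
$$\Pr\big(\big|\|G\|^2/(4p)-1\big|\ge x\big)\le Ce^{-px^{3/2}/C},\qquad0<x\le1.$$
Together with Gaussian concentration for $x>1$, these bound every moment of $L_p$.

It suffices to show that $E\{L_p(\tilde G)^j\mid G\}-EL_p^j\to_p0$ for $j=1,2$. By truncation we may replace $L_p^j$ by $\varphi=\chi(L_p)$, with $\chi$ smooth and compactly supported. If $\varphi_k$ is the Hermite component of $\varphi$ of degree $k$, then
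$$\mathrm{Var}\big[E\{\varphi(\tilde G)\mid G\}\big]=\sum_{k\ge1}2^{-k}E\varphi_k^2.$$
Since $\varphi$ is bounded, we need only show that $E\varphi_k^2\to0$ for each fixed $k\ge1$.

The polynomial $\varphi_k$ inherits invariance under left and right orthogonal multiplication. Restricting it to diagonal matrices shows that it is a polynomial in $\mathrm{tr}\{(GG^\top)^j\}$, $2j\le k$. For the singular value decomposition $G=\sum_i\sigma_iu_iv_i^\top$, it follows that
$$\nabla\varphi_k=\sum_ig(\sigma_i/\sqrt p)\,u_iv_i^\top,$$
where $g$ is a polynomial of degree less than $k$ with coefficients depending on $G$. For large $p$, the gradient $\nabla\varphi$ vanishes unless $\sigma_1\le3\sqrt p$. It is almost surely a multiple of $u_1v_1^\top$ of norm at most $Cp^{1/6}$.

Fix $k$ disjoint closed intervals of positive length in $(0,2)$. Let $\mathcal E$ be the event that each contains at least $c_0p$ of the values $\sigma_i/\sqrt p$. The average of a Lipschitz bump function over these values has a positive limiting mean, by the quarter-circle law. Its variance is $O(p^{-2})$ by the Gaussian Poincaré inequality. Hence $\Pr(\mathcal E^c)=O(p^{-2})$ for small $c_0>0$.

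On $\mathcal E$, each interval contains a point where $g^2\le\|\nabla\varphi_k\|_F^2/(c_0p)$, with $\|\cdot\|_F$ the Frobenius norm. Lagrange interpolation gives $\sup_{[0,3]}|g|\le Cp^{-1/2}\|\nabla\varphi_k\|_F$. Off $\mathcal E$ we use $|g(\sigma_1/\sqrt p)|\le\|\nabla\varphi_k\|_F$. Gaussian integration by parts and Cauchy–Schwarz now give
$$kE\varphi_k^2=E\|\nabla\varphi_k\|_F^2=E\langle\nabla\varphi,\nabla\varphi_k\rangle\le Cp^{-1/3}\big(E\|\nabla\varphi_k\|_F^2\big)^{1/2}.$$
Thus $E\varphi_k^2=O(p^{-2/3})$, as required. ∎

**Proof of Theorem 4.1** By scale and orthogonal invariance, take $\kappa=1$ and let $M$ have upper left block $\mu I_r$ and zeros elsewhere, where $\mu^2=cr^{3/2}$. For $t=1,2$, let $h_t$ consist of the last $r$ entries in the last row of $G_t$. We claim that
$$\sigma_{r+1}^2(M+G_t)=|h_t|^2-t^2\sqrt r/c+o(\sqrt r)\quad\text{in }L^2.\tag{10}$$

Write $x$ for the left side, $K$ for the first $r$ rows of $M+G_t$, and $y^\top$ for its last row. Let $\Pi$ project onto the row space of $K$, and let $\Pi_0$ project onto the first $r$ coordinates. Note that $y$ is independent of $\Pi$ and $0\le x\le|y|^2$.

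The event $\|G_t\|\le6\sqrt r$ has probability at least $1-e^{-r}$ by the standard Gaussian norm bound, so its complement is negligible in (10). On this event, all eigenvalues of $KK^\top-xI$ are $\mu^2\{1+O(r^{-1/4})\}$. Taking a Schur complement in the eigenvalue equation gives
$$x=|y|^2-y^\top K^\top(KK^\top-xI)^{-1}Ky=|(I-\Pi)y|^2-\frac{x|\Pi y|^2}{\mu^2}\{1+O(r^{-1/4})\}.$$
The last term is bounded by a constant times $\sqrt r$. Both $|\Pi y|^2/t$ and $|(I-\Pi)y|^2/t$ are $\chi_r^2$, so $x/r\to_pt$. The last term divided by $\sqrt r$ therefore tends to $t^2/c$ in probability, and by boundedness in $L^2$.

Finally, given $\Pi$, the difference $|(I-\Pi)y|^2-|h_t|^2=y^\top(\Pi_0-\Pi)y$ has mean zero and variance at most $4t^2r\|\Pi-\Pi_0\|^2$. This norm is at most one, and it tends to zero in probability because $\|K/\mu-(I_r,0)\|\to_p0$. This proves (10).

Given $G$, the variable $|h_2|^2$ has mean $|h_1|^2+r$ and variance $4|h_1|^2+2r$. By (10), the limiting test at $k=r+1$ takes the form
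$$|h_1|^2-r+2\sqrt r/c>z\sqrt{6r}+o_p(\sqrt r).$$
Its probability tends to $\Phi(\sqrt2/c-\sqrt3z)$, with or without equality allowed. For $k\le r$, Weyl's inequality gives $\sigma_k^2(M+G_t)/\mu^2\to1$ in $L^2$, with the maximum deviation over $k$ controlled by $\|G_t\|/\mu$. The first $r$ tests therefore reject simultaneously with probability tending to one. ∎

**Proof of Theorem 4.2** (i) For a Gaussian copula with $P_{YY}=I_q$, Proposition 2.2 shows that the columns of $G$ are iid with covariance
$$\Sigma=(\pi^2/9)P_{XX}^{-1/2}s(P_{XX})P_{XX}^{-1/2}.$$
Fix a positive-semidefinite $T$ of rank $r$, and take $M=\sqrt q\,(T^{1/2},0)$. As $q\to\infty$,
$$(M+G_t)(M+G_t)^\top/q\to T+t\Sigma$$
in $L^j$ for every finite $j$. Consequently either limiting test rejects at index $k$ with probability tending to one, whatever its critical value, if
$$\sigma_k(T+2\Sigma)<2^{2/\gamma}\sigma_k(T+\Sigma).\tag{11}$$

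Let $P_{XX}$ be block diagonal, with a $3\times3$ equicorrelation block of parameter $\rho$ followed by $I_r$. One eigenvalue of $\Sigma$ is
$$v=\frac{\pi^2}9\cdot\frac{1+2s(\rho)}{1+2\rho}.$$
Since $s(-1/2)>-1/2$, we have $v\to\infty$ as $\rho\downarrow-1/2$, while the other eigenvalues remain bounded.

Put $\theta=2^{1/(r+1)}$ and $T=v\,\mathrm{diag}(0,0,0,\theta,\ldots,\theta^r)$. As $\rho\downarrow-1/2$, the leading $r+1$ eigenvalues of $(T+\Sigma)/v$ and $(T+2\Sigma)/v$ converge respectively to
$$(\theta^r,\theta^{r-1},\ldots,1)\quad\text{and}\quad(\theta^{r+1},\theta^r,\ldots,\theta).$$
All ratios tend to $\theta$, and $\theta<2^{2/\gamma}$ by assumption. Thus (11) holds for all $k\le r+1$ at some fixed $\rho>-1/2$.

(ii) Put $\Delta(K)=\sigma_1(K)\cdots\sigma_{r+1}(K)$. This is the maximum of $|\det(U^\top KV)|$ over matrices $U,V$ with $r+1$ orthonormal columns. Write the singular value decomposition of $M$ as $\sum_{i\le r}m_iu_iv_i^\top$, and put $M_b=\sum_ib_im_iu_iv_i^\top$ for $b\in\mathbb R^r$.

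Each determinant $\det\{U^\top(M_b+K)V\}$ is affine in each $b_i$. An affine function $g$ satisfies $|g(\sqrt2)|\le\sqrt2\max\{|g(1)|,|g(-1)|\}$. Applying this $r$ times gives
$$\Delta(\sqrt2M+K)\le2^{r/2}\max_{b\in\{-1,1\}^r}\Delta(M_b+K).$$
Take $K=\sqrt2G$. Since $\Delta$ is homogeneous of degree $r+1$,
$$\sqrt2\,\Delta(M+G)\le\max_{b\in\{-1,1\}^r}\Delta(M_b+\sqrt2G).\tag{12}$$

Each $M_b$ in (12) equals $MO$ for an orthogonal matrix $O$. If $P_{YY}=I$, the columns of $G$ are iid centered Gaussian vectors, so $GO^\top$ has the law of $G$. If $r\le1$, we can take $O=\pm I$, and this holds for any $P_{YY}$. Every term in the maximum thus has the law of $\Delta(M+\sqrt2G)$. A union bound gives
$$\Pr\{\Delta(M+\sqrt2G)>\sqrt2\,t\}\ge2^{-r}\Pr\{\Delta(M+G)>t\}.\tag{13}$$

On $\bar{\mathcal R}$ we have $\Pr(\ell_k^*>2^{1/\gamma}\ell_k\mid G)\le a$ for all $k\le r+1$. For the normal test this follows from Cantelli's inequality. Since $2^{(r+1)/\gamma}\le\sqrt2$, on $\bar{\mathcal R}$ we obtain
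$$\Pr\{\Delta(M+\sqrt2\tilde G)>\sqrt2\,\Delta(M+G)\mid G\}\le(r+1)a.\tag{14}$$

Suppose $\beta=\Pr(\bar{\mathcal R})>0$. The variable $\Delta(M+G)$ has no atoms, because $G$ has a density and $\Delta$ is homogeneous and positive almost everywhere. Choose $t$ so that
$$\mathcal A=\bar{\mathcal R}\cap\{\Delta(M+G)\le t\}$$
has probability $\beta/2$. By (13), the event $\mathcal B=\{\Delta(M+\sqrt2\tilde G)>\sqrt2\,t\}$ has probability at least $2^{-r}\beta/2$. By (14), $\Pr(\mathcal A\cap\mathcal B)\le(r+1)a\beta/2$.

Borell's reverse hypercontractive inequality [3], for Gaussian copies with correlation $\varrho\in[0,1)$, gives
$$E\{f(G)g(\tilde G)\}\ge\|f\|_b\|g\|_b\qquad(f,g\ge0,\ 0<b\le1-\varrho).$$
Here $\varrho=2^{-1/2}$, so $b=1/4$ is allowed. Taking indicators yields
$$(\beta/2)^4(2^{-r}\beta/2)^4\le(r+1)a\beta/2,$$
which rearranges to the stated bound. ∎

**Proof of Theorem 4.3** Use the notation of the preceding proof of (i). Suppose that the eigenvalues of $\Sigma$ satisfy
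$$v_1>\cdots>v_p,\qquad v_1-v_p<2(v_{p-1}-v_p).\tag{15}$$
Choose $m$ strictly between the two sides of the last inequality. Put $T=muu^\top$, where $u$ is a unit eigenvector for $v_p$. The ordered eigenvalues of $T+\Sigma$ and $T+2\Sigma$ are
$$(v_p+m,\ v_1,\ldots,v_{p-1})\quad\text{and}\quad(2v_1,\ldots,2v_{p-1},\ 2v_p+m).$$
Thus (11) holds with $\gamma=2$ for every $k\le p$. The proof of Proposition 2.1 applies jointly to all of these indices, which gives the conclusion.

It remains to arrange (15). Strict convexity gives $0<s(\rho)<\rho$ for $0<\rho<1$. For a $2\times2$ correlation matrix with parameter $\rho\ne0$, the eigenvalues of $9\Sigma/\pi^2$ are $\{1\pm s(\rho)\}/(1\pm\rho)$. They lie strictly on opposite sides of one, which settles $p=2$.

For general $p$, an equicorrelation matrix with arbitrarily small $\rho>0$ has $v_1=\cdots=v_{p-1}>v_p$. The second condition in (15) holds in a neighborhood of this matrix. The discriminant of the characteristic polynomial of $\Sigma$ is real analytic on the connected set of positive-definite correlation matrices. It is not identically zero, as is seen by taking $2\times2$ blocks with rapidly decreasing positive parameters, together with a $1\times1$ block if $p$ is odd. The eigenvalues are therefore distinct on a dense set, and (15) holds arbitrarily close to $I_p$. ∎
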